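# The Cost of Revising a Troubleshooting Sequence for a Tree of Cost Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree of cost clusters with inside information can be solved in $O(n\lg n)$ time by the bottom-up P-over-C algorithm of Ottosen and Jensen. An interactive system repeats this computation whenever a probability changes, and for every question it considers asking. We investigate how much of the repetition can be avoided when exact answers are required. Under the Strong Exponential Time Hypothesis (SETH), no polynomial saving is possible on general trees, even if all actions and clusters cost one. Maintaining just the optimal next action takes $n^{1-o(1)}$ time per operation after any polynomial preprocessing. Deciding myopically whether any of $n$ questions is worth asking takes $n^{2-o(1)}$ time. For trees of depth $h$ with integer parameters, we maintain the next action in $\tilde O(h+\sqrt n)$ time. Under SETH this exponent is optimal for all $h\ge\sqrt n$. Finally, we prove unconditionally that maintaining the optimal expected cost of a flat model takes $\Omega(\sqrt n)$ time on a deterministic real RAM.

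## 1 INTRODUCTION

A troubleshooting system recommends repair actions so as to minimize the expected cost of repair (ECR). With a single fault and independent actions, it suffices to sort the actions by probability over cost (Kadane and Simon, 1977). (Langseth and Jensen, 2001) introduced *cost clusters*, which must be opened before their actions can be performed. (Ottosen and Jensen, 2010) solved trees of clusters with inside information in $O(n\lg n)$ time. This problem corresponds to scheduling under tree precedence constraints (Horn, 1972; Adolphson and Hu, 1973; Lín, 2015), and it becomes NP-hard when the tree is replaced by an acyclic digraph (Lín, 2014).

Ottosen and Jensen conclude with two on-line uses of their algorithm:

(a) finding a new optimal next action when the user supplies information, and

(b) evaluating questions in a myopic heuristic, as in (Heckerman et al., 1995).

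In both cases the algorithm is run on many models that may differ in only a few numbers. Without clusters, a search tree handles each change in $O(\lg n)$ time. One might therefore expect that a nearly linear recomputation leaves much room for improvement.

We show that, under SETH, it leaves essentially none. We construct a tree with unit costs whose optimal next action reveals whether a set of excluded faults is contained in one of many stored sets. It follows that recomputation has the optimal exponent for both (a) and (b). For (a) we also give an algorithm that is faster when the depth is limited, and our lower bound matches it at every depth from $\sqrt n$ to $n$. We know of no earlier polynomial lower bound or sublinear update time for these problems on trees, in troubleshooting or in scheduling.

Several tools are borrowed. The connection between SETH and subset queries is due to (Williams, 2005), and (Abboud and Vassilevska Williams, 2014) developed the use of SETH against data structures with polynomial preprocessing. Our algorithm uses heavy paths (Sleator and Tarjan, 1983) in the manner of dynamic expression trees (Cohen and Tamassia, 1995). The unconditional bound applies the dimension argument of (Frandsen et al., 2001) to our construction.

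## 2 PRELIMINARIES

We keep the assumptions of (Ottosen and Jensen, 2010). There is a single fault. Actions are independent and idempotent, and they introduce no faults. The system test is free, and all clusters have inside information.

A *model* is a rooted tree $T$ with $n$ nodes. Its leaves are *actions* and its other nodes are *clusters*. An action $\alpha$ has a cost $C_\alpha>0$ and a *weight* $P_\alpha\ge0$. A cluster has weight zero and a nonnegative cost, which covers opening and closing it. The root is open and costs nothing. In a *unit-cost* model every other node costs one.

The *depth* $h$ is the largest number of non-root clusters around an action, so a flat model has $h=1$. We write $T_v$ for the subtree at $v$ and $\mathrm{ch}(v)$ for the children of $v$. For a set $J$ of nodes, $P(J)$ and $C(J)$ are its total weight and cost. We put $x^+=\max(x,0)$.

**Definition 1.** *For a sequence* s *of all actions, let $t_\alpha(\mathrm s)$ be the cost paid up to and including $\alpha$, where each cluster is paid for when first entered. Then*
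$$V(T)=\min_{\mathrm s}\sum_\alpha P_\alpha\, t_\alpha(\mathrm s).$$
*An* optimal next action *is the first action of a minimizing sequence.*

If the weights are the repair probabilities, then the ECR of s is this sum plus the constant $(1-P(T))\,C(T)$. Scaling the weights does not change the minimizing sequences, so we leave them unnormalized. In our lower bounds each action repairs its own fault with certainty, and the optimal ECR is $V(T)/P(T)$.

An *update* changes the weight of one action or the cost of one node. For example, excluding a fault sets a weight to zero, and opening a cluster sets its cost to zero. Except in Theorem 5 we work on a word RAM, and node costs and weights are integers of size at most $W$. The notation $\tilde O$ hides powers of $\lg(nW)$.

SETH states that for every $\delta>0$ there is a clause length for which satisfiability on $m$ variables has no $O(2^{(1-\delta)m})$ time algorithm. We use only the following consequence.

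**Theorem 1** (Williams (2005); Impagliazzo et al. (2001)). *Assume SETH. For every $\delta>0$ there is a constant $c$ such that the following problem has no $O(M^{2-\delta})$ time algorithm. Given two sets $U,U'$ of $M$ vectors in $\{0,1\}^d$ with $d\le c\lg M$, decide whether some $u\in U$ and $x\in U'$ are orthogonal.*

It is convenient to describe efficiencies parametrically, as in the parametric closure problem (Eppstein, 2015).

**Definition 2.** *The* surplus *of a node $v$ at $\lambda\ge0$, and the* efficiency *of $v$, are*
$$Z_v(\lambda)=P_v-\lambda C_v+\sum_{u\in \mathrm{ch}(v)}Z_u^+(\lambda),\qquad \mathrm{ef}(v)=\min\{\lambda\ge0: Z_v(\lambda)\le0\}.$$

By induction, $Z_v(\lambda)$ is the maximum of $P(J)-\lambda C(J)$ over connected sets $J\subseteq T_v$ that contain $v$. Hence $Z_v$ is convex, piecewise linear and nonincreasing. Also, $\mathrm{ef}(v)$ is the largest ratio $P(J)/C(J)$ over such sets with $C(J)>0$, which is the usual efficiency. We have $\mathrm{ef}(v)>\lambda$ exactly when $Z_v(\lambda)>0$. If $C_v>0$, then $\mathrm{ef}(v)<\lambda$ exactly when $Z_v(\lambda)<0$.

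Let $g_v$ be minus the right derivative of $Z_v^+$. It equals $C_v+\sum_{u\in\mathrm{ch}(v)}g_u$ below $\mathrm{ef}(v)$ and vanishes from there on. Moreover, $\int_\lambda^\infty g_v=Z_v^+(\lambda)$ and $\int_0^\infty g_v=P(T_v)$.

The next lemma is a form of the classical optimality rule (Horn, 1972; Sidney, 1975). We prove it because we need the formula.

**Lemma 1.** *With the second sum taken over unordered pairs of distinct siblings,*
$$V(T)=\sum_v C_v\,P(T_v)+\sum_{\{u,u'\}}\int_0^\infty g_u\,g_{u'}\,d\lambda. \tag{1}$$
*Descending from the root, always to a most efficient child, leads to an optimal next action. If all non-root costs are positive, every optimal next action is reached in this way.*

*Proof.* A *schedule* is an ordering of the non-root nodes with parents before children. A node $r$ is charged $C_r$ times the total weight of $r$ and all later nodes. Every action sequence gives a schedule of the same cost. Conversely, postponing each cluster until just before its first action delays no action. So $V(T)$ is the least cost of a schedule.

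At any stage, let $R$ be the set of roots of the remaining forest. Let $\Psi(R)$ be the right side of (1) for this forest, with the members of $R$ counted as siblings. Choosing $r\in R$ leaves $R'=(R\setminus\{r\})\cup\mathrm{ch}(r)$. Put $f=C_r+\sum_{z\in\mathrm{ch}(r)}g_z$. Cancelling common terms gives
$$C_r\sum_{u\in R}P(T_u)+\Psi(R')-\Psi(R)=\sum_{u\in R\setminus\{r\}}\int_0^\infty g_u\,(f-g_r)=\sum_{u\in R\setminus\{r\}}\int_{\mathrm{ef}(r)}^\infty g_u\,f .$$
This quantity is nonnegative, and it is zero if $r$ is most efficient in $R$. It is positive if $C_r>0$ and some $u\in R$ is more efficient than $r$. Summing along a schedule proves (1) and the last claim.

Finally, a cluster $r$ satisfies $Z_r\le\sum_{z\in\mathrm{ch}(r)}Z_z^+$, so its best child is at least as efficient as $r$. The descent can therefore be extended to a schedule that always chooses a most efficient member of $R$. □

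We often use one special case. If an action $\omega$ has efficiency $\lambda$, then
$$\int_0^\infty g_\omega\, g_u=C_\omega\,\bigl(P(T_u)-Z_u^+(\lambda)\bigr). \tag{2}$$

## 3 THE ON-LINE P-OVER-C ALGORITHM

An update can change the efficiency of every cluster above it. We shall compute one efficiency in $\tilde O(\sqrt n)$ time, so recomputing all of them would cost $\tilde O(h\sqrt n)$. The algorithm recomputes only $O(\lg n)$ of them. For each remaining cluster it maintains the surplus at a single point.

The *heavy* child of a cluster is a fixed child with a largest subtree. The other children are *light*. A path from the root contains at most $\lg n$ light nodes. For a maximal path $v_1,\dots,v_m$ that follows heavy children, put
$$Y_i(\lambda)=P_{v_i}-\lambda C_{v_i}+\sum_{u\text{ light child of }v_i}Z_u^+(\lambda).$$
Then $Z_{v_i}=\max_{j\ge i}(Y_i+\dots+Y_j)$.

Build a balanced binary tree over each heavy path, and another over the light children of each cluster. The nodes of these binary trees are called *pieces*, and there are two kinds.

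1. A *path piece* consists of $v_i,\dots,v_j$ and the subtrees of their light children. Its *value* at $\lambda$ is the pair $(\sigma,\pi)$, where $\sigma=Y_i+\dots+Y_j$ and $\pi$ is the largest nonempty prefix sum. Its two halves combine to $(\sigma_1+\sigma_2,\ \max(\pi_1,\sigma_1+\pi_2))$.
2. A *bundle* consists of the subtrees of some light siblings $u$. Its value is $\sum_u Z_u^+(\lambda)$, and its two halves combine by addition.

The *parts* of a piece are its two halves, with two exceptions. A path piece with $i=j$ has as its only part the bundle of all light children of $v_i$, if there are any. A bundle with one member $u$ has as its only part the piece for the whole heavy path of $u$. In every case the value of a piece follows in $O(1)$ operations from the values of its parts and the parameters of at most one node.

The pieces form a hierarchy with $O(\lg^2n)$ levels, and pieces on the same level are disjoint. Each $T_v$ is the union of $O(\lg n)$ consecutive path pieces, called the *cover* of $v$. Their values at $\lambda$ determine $Z_v(\lambda)$.

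A piece is *small* if it has at most $\sqrt n$ nodes, and *large* otherwise. The *table of $v$ at $\lambda$* holds the values at $\lambda$ of all large pieces in or below the cover of $v$. Let $e(v)$ be $\mathrm{ef}(v)$ rounded up to a multiple of $(nW)^{-2}$.

For every small piece we store its value as a function of $\lambda$, in sorted arrays of linear segments. For every cluster $v$ with light children we store:

- the light children in a search tree with keys $e(\cdot)$,
- the largest key $\tau_v$, and
- the table $E_v$ of the heavy child of $v$ at $\tau_v$.

**Algorithm 1** The on-line P-over-C algorithm

```
 1: function UPDATE(z)
 2:     Rebuild the small pieces containing z, bottom-up
 3:     for each ancestor v of z that has light children do
 4:         Refresh the entries of E_v whose pieces contain z, bottom-up
 5:     for each light node u on the path from z to the root do
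 6:         Let v be the parent of u
 7:         Recompute e(u), then τ_v, then all of E_v

 8: function NEXTACTION()
 9:     Let v be the root
10:     while v is a cluster do
11:         Let u be the heavy child of v
12:         if v has no light child or Z_u(τ_v) > 0 then set v = u
13:         else set v = a light child of v with key τ_v
14:     return v
```

## 4 CORRECTNESS OF THE ALGORITHM

**Lemma 2.** *A small piece can be rebuilt from its parts in $\tilde O(\sqrt n)$ time. Given the small pieces, $e(v)$ can be computed in $\tilde O(\sqrt n)$ time. So can the table of $v$ at any multiple of $(nW)^{-2}$ in $[0,nW]$.*

*Proof.* By Definition 2, every breakpoint of $Z_v$ or $Z_v^+$ is the efficiency of a node of $T_v$. The function $\sigma$ and the value of a bundle are sums of such functions over disjoint subtrees, plus a linear term. The function $\pi$ is the surplus of $v_i$ in the tree formed by the piece alone. Thus the functions of a small piece have $O(\sqrt n)$ segments. Each segment has the form $P(J)-\lambda C(J)$, so all numbers have $O(\lg(nW))$ bits. Sums and maxima are computed by merging.

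Each level has at most $\sqrt n$ large pieces. We compute a table bottom-up and evaluate small parts by binary search. This takes $\tilde O(\sqrt n)$ time and also gives $Z_v(\lambda)$. Since $\mathrm{ef}(v)\le nW$, a binary search on the sign of $Z_v$ finds $e(v)$ with $O(\lg(nW))$ such computations. □

**Theorem 2.** *On a fixed tree of depth $h$ with integer parameters, Algorithm 1 maintains an optimal next action. It uses $\tilde O(n^{3/2})$ preprocessing time and $\tilde O(h+\sqrt n)$ worst-case time per operation.*

*Proof.* There are $O(n)$ pieces, keys and tables, so Lemma 2 gives the preprocessing time.

An update at $z$ changes only the pieces that contain $z$, and these form a chain of length $O(\lg^2n)$. Line 2 therefore takes $\tilde O(\sqrt n)$ time. Line 4 takes $\tilde O(1)$ time per ancestor, because each part it needs is small or has an entry in the same table. A key $e(u)$ can change only if $z\in T_u$. At most $\lg n$ light nodes have this property, and line 7 treats each in $\tilde O(\sqrt n)$ time. All stored data are then correct.

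Efficiencies are fractions with denominators at most $nW$, so distinct efficiencies differ by at least $(nW)^{-2}$. Rounding therefore preserves both their order and their ties. In line 12 we have $Z_u(\tau_v)>0$ exactly when $e(u)>\tau_v$. Hence the descent always chooses a most efficient child, and Lemma 1 applies. Each test reads the cover of $u$ from $E_v$ and the small pieces in $\tilde O(1)$ time. □

## 5 THE SUBSET MODEL

We now construct the hard models. The first step is to store a vector in one cluster so that a single weight turns the whole vector on or off.

Fix $\Delta>0$ and *test points* $\lambda_1,\dots,\lambda_N$ with
$$\Delta\le\lambda_1,\qquad \lambda_{i+1}-\lambda_i\ge\Delta,\qquad \lambda_N\le2\lambda_1. \tag{3}$$
Put
$$w=(2N+1)\lambda_N,\qquad H_i=\sum_{l>i}(\lambda_l-\lambda_i),\qquad \theta_i=w-(2N+1)\lambda_i+2H_i\ \ge 0.$$

**Definition 3.** *The* column *for a vector $a\in[0,\Delta]^N$ is a cluster $G$ of cost $2N$ containing $2N+1$ actions of cost one. For each $i$, a pair of actions has weights $\lambda_i+a_i$ and $\lambda_i-a_i$. The last action is the* switch. *It has weight $w$ when* on *and weight zero when* off.

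**Lemma 3.** *If the switch is on, then $Z_G(\lambda_i)=\theta_i+a_i\ge0$. If it is off, then $Z_G(\lambda_i)<0$.*

*Proof.* By (3), pair $l$ contributes $2(\lambda_l-\lambda_i)$ if $l>i$ and nothing if $l<i$. Pair $i$ contributes $a_i$, and the cluster contributes $-2N\lambda_i$. A switch that is on adds $w-\lambda_i$, which gives the first claim. Without it, the total is at most $2(N-1)\lambda_1+\lambda_1-2N\lambda_1<0$. □

**Example 1.** *Take the test points $10$ and $14$, so that $w=70$ and $\theta=(28,0)$. For $a=(2,0)$ the pairs have weights $12,8$ and $14,14$. With the switch on, the surplus at the test points is $(30,0)$. For $a=(0,3)$ the pairs are $10,10$ and $17,11$, and the surplus is $(28,3)$. Spreading a pair affects only its own test point.*

Next we put many columns at the bottom of a chain of clusters. Each cluster in the chain examines their sum at one test point.

Let sets $R_1,\dots,R_N\subseteq\{1,\dots,D\}$ and an integer $1\le k\le D$ be given. Put $m=D+1-k$ and
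$$q_i=(2m+2)(N-i)+m(2N+1)+2,\qquad b=Nq_1,\qquad \Delta=bD,$$
$$\lambda_N=2q_1\Delta,\qquad \lambda_i=\lambda_{i+1}-\lfloor\lambda_{i+1}/q_i\rfloor\quad(i<N).$$
Since $q_i>2N$, each gap is at most $\lambda_N/(2N)$. Hence $\lambda_1\ge\lambda_N/2=q_1\Delta$. Since $q_i\le q_1$, each gap is then at least $\Delta$. So (3) holds.

**Definition 4.** *The* subset model *has nested clusters $K_0,K_1,\dots,K_N$, where $K_0$ is the root.*

1. *For $1\le i\le N$, the children of $K_{i-1}$ are $K_i$ and an action $\omega_i$ of weight $\lambda_i$, called a* probe.
2. *The children of $K_N$ are columns $G_0,\dots,G_D$ and an action $\mu$ of weight $2\lambda_N-b(D-k)-1$.*
3. *For $j\ge1$, column $G_j$ has $a_{ij}=b$ if $j\in R_i$ and $a_{ij}=0$ otherwise. Column $G_0$ has $a_{i0}=b(D-|R_i|)$.*

*All actions and the clusters $K_1,\dots,K_N$ cost one. For $S\subseteq\{1,\dots,D\}$, the model $T(S)$ has the switches indexed by $S$ off and all other switches on.*

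Note that $P_\mu\ge2\lambda_N-\Delta>\lambda_N+\Delta$.

*Remark.* Replacing each column cluster by $2N$ nested clusters of cost one does not change the cost of any sequence. The result is a unit-cost model with at most $14ND$ nodes, depth $3N$, and integer weights of size $O(N^4D^3)$. We analyse the model of Definition 4 and use the unit-cost version in the reductions.

**Lemma 4.** *There are integers $0<r_i<b$ such that, for every $S$ with $|S|=k$, the model $T(S)$ satisfies*
$$Z_{K_i}(\lambda_i)=b\,|S\setminus R_i|-r_i\qquad(1\le i\le N).$$

*Proof.* Let $L_i$ be the result of expanding $Z_{K_i}(\lambda_i)$ without taking positive parts at $K_{i+1},\dots,K_N$. That is,
$$L_i=-(N-i+1)\lambda_i+H_i+(P_\mu-\lambda_i)+\sum_{j=0}^D Z^+_{G_j}(\lambda_i).$$
Exactly $m$ columns are on. Their entries in row $i$ add up to
$$b(D-|R_i|)+b\,|R_i\setminus S|=b(D-k)+b\,|S\setminus R_i|.$$
Define
$$\Phi_i=(2m+1)H_i-\bigl(m(2N+1)+N-i+2\bigr)\lambda_i,$$
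and note that $\Phi_N=-mw-2\lambda_N$. Lemma 3 gives
$$L_i=P_\mu+mw+\Phi_i+b(D-k)+b\,|S\setminus R_i|=b\,|S\setminus R_i|-r_i,$$
where $r_i=1+\Phi_N-\Phi_i$.

Because $H_i-H_{i+1}=(N-i)(\lambda_{i+1}-\lambda_i)$, we have
$$\Phi_{i+1}-\Phi_i=\lambda_{i+1}-q_i(\lambda_{i+1}-\lambda_i).$$
By the choice of test points, this is the remainder of $\lambda_{i+1}$ modulo $q_i$. Therefore $1\le r_i\le1+(N-1)(q_1-1)<b$.

It remains to prove $Z_{K_i}(\lambda_i)=L_i$. This is immediate for $i=N$, and we continue by downward induction. For $l>i$, the slope of $Z_{K_l}$ is at most $-1$, so
$$Z_{K_l}(\lambda_i)\ge Z_{K_l}(\lambda_l)+(\lambda_l-\lambda_i)>-b+\Delta\ge0 .$$
Thus the omitted positive parts have no effect. □

**Lemma 5.** *Let $|S|=k$. If some $R_i$ contains $S$, then the unique optimal next action of $T(S)$ is $\omega_i$ for the least such $i$. Otherwise no probe is an optimal next action.*

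*Proof.* We have $\mathrm{ef}(\omega_i)=\lambda_i$. By Lemma 4, $\mathrm{ef}(K_i)<\lambda_i$ if $S\subseteq R_i$, and $\mathrm{ef}(K_i)>\lambda_i$ otherwise. Now apply Lemma 1. □

The optimal cost also reveals whether such a set exists.

**Lemma 6.** *After $\tilde O(ND^2)$ preprocessing, we can compute in $O(D^2)$ time, for any $S$ with $|S|=k$, an integer $B(S)$ such that*
$$V(T(S))=B(S)-\sum_{i:\,S\subseteq R_i}r_i .$$

*Proof.* We go through the terms of (1). All switches have the same weight when on and the same total cost above them. Hence $\sum_vC_vP(T_v)$ and the numbers $P(T_{K_i})$ do not depend on which $k$ switches are off.

The total for the sibling pairs inside a column depends only on the switch of that column. The term for two children of $K_N$ depends on at most two switches. We tabulate these $O(D^2)$ numbers for every state of the switches involved.

Each entry takes $\tilde O(N)$ time. For a column it is the sum of $\min(P_\alpha,P_{\alpha'})$ over pairs of actions. For a child $u$ of $K_N$, the function $Z_u^+$ has $O(N)$ segments with integer coefficients. So $g_u$ is a sum of $O(N)$ steps, where step $x$ has an integer height $C_x$ and ends at $P_x/C_x$ for an integer $P_x$. The integral for two children is then $\sum_{x,y}\min(P_xC_y,P_yC_x)$. Both kinds of sum are found by sorting and taking prefix sums.

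The remaining pairs are $\{\omega_i,K_i\}$. By (2) they contribute $\sum_i\bigl(P(T_{K_i})-Z^+_{K_i}(\lambda_i)\bigr)$. Lemma 4 gives
$$\sum_i Z^+_{K_i}(\lambda_i)=b\sum_{j\in S}\bigl|\{i:j\notin R_i\}\bigr|-\sum_i r_i+\sum_{i:\,S\subseteq R_i}r_i .$$
The counts are tabulated in advance. Let $B(S)$ collect all contributions to (1) except that of the last sum. □

## 6 OPTIMALITY OF RECOMPUTATION

We use a standard encoding of orthogonality by inclusion. Given an instance as in Theorem 1 and a constant $k$, pad the vectors with zeros and cut them into $k$ blocks of $\lceil d/k\rceil$ bits. The universe consists of all pairs $(p,y)$ of a block number and a bit pattern. Its size is
$$D=k\,2^{\lceil d/k\rceil}\le 2k\,M^{c/k}. \tag{4}$$
Let $R(u)$ contain $(p,y)$ when $y$ is orthogonal to block $p$ of $u$. Let $S(x)$ contain $(p,y)$ when $y$ equals block $p$ of $x$. Then $|S(x)|=k$, and $S(x)\subseteq R(u)$ exactly when $u$ and $x$ are orthogonal.

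**Theorem 3.** *Assume SETH, and let $0<\gamma\le1$, $\varepsilon>0$ and $\beta\ge1$. Consider unit-cost models with $n$ nodes, depth at most $n^\gamma$ and integer weights of size $O(n^4)$. Allow $O(n^\beta)$ preprocessing time.*

1. *There is a constant $k$ such that no algorithm, given any $k$ faults to exclude from the preprocessed model, finds an optimal next action in $O(n^{\gamma-\varepsilon})$ time.*
2. *No data structure supports weight updates and next-action queries in $O(n^{\gamma-\varepsilon})$ amortized time per operation.*

*Both statements also hold for computing $V$ instead of the next action.*

*Proof.* We may assume $\varepsilon\le\gamma/2$. Put $\delta=\varepsilon/(4\beta)$, take $c$ from Theorem 1, and let $k=\lceil8\beta c/\varepsilon\rceil$. Given $U$ and $U'$, put
$$n=\lfloor M^{1/(2\beta)}\rfloor,\qquad N=\lfloor n^{\gamma-\varepsilon/2}\rfloor .$$
By (4), $D=O(n^{\varepsilon/4})$. For large $M$ we therefore have $14ND\le n$ and $3N\le n^\gamma$.

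Split $U$ into $\lceil M/N\rceil$ groups of $N$ vectors, repeating vectors if necessary. For each group, build the unit-cost model $T(\emptyset)$ for the sets $R(u)$. Pad it to $n$ nodes with actions of weight zero in the root, which changes neither the optimal next actions nor $V$. Preprocess each model.

For each model and each $x\in U'$, exclude the faults of the switches in $S(x)$ and make one query. By Lemma 5 or Lemma 6, the answer shows whether $x$ is orthogonal to a vector of the group. For statement 2 we use $k$ updates before the query and $k$ updates afterwards to restore the model.

Suppose that either kind of algorithm exists. Since $ND^2=O(n)$ and $D^2=O(n^{\gamma-\varepsilon})$, the total time is
$$O(M/N)\cdot\bigl(\tilde O(n^\beta)+O(Mn^{\gamma-\varepsilon})\bigr)=\tilde O(M^{3/2})+O(M^2n^{-\varepsilon/2})=O(M^{2-\delta}).$$
This contradicts Theorem 1. □

For $\gamma=1$, the theorem says that rerunning the bottom-up P-over-C algorithm has the optimal exponent, even when only one action is wanted. For every $\gamma\ge1/2$, it matches Theorem 2.

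We turn to questions. A *$k$-question* $Q$ has a positive rational cost $C_Q$ and reveals whether the fault lies in a specified set of $k$ faults. Let $T_{yes}$ and $T_{no}$ be obtained from $T$ by setting to zero the weights outside and inside this set, respectively. The myopic rule compares acting immediately with asking $Q$ and then acting optimally. Thus $Q$ is *worth asking* if
$$P(T)\,C_Q+V(T_{yes})+V(T_{no})<V(T). \tag{5}$$
Running the bottom-up algorithm on every answer tests $n$ questions in $O(n^2\lg n)$ time.

**Theorem 4.** *Assume SETH. For every $\varepsilon>0$ there is a constant $k$ such that the following problem has no $O(n^{2-\varepsilon})$ time algorithm. Given a unit-cost model with $n$ nodes and at most $n$ $k$-questions, decide whether any question is worth asking. This holds even if all numbers have $O(\lg n)$ bits.*

*Proof.* We may assume $\varepsilon\le1/2$. Take $c$ from Theorem 1 for $\delta=\varepsilon/2$, and let $k=\lceil4c/\varepsilon\rceil$. Build one model $T=T(\emptyset)$ for all of $U$. Then $N=M$, $D=O(M^{\varepsilon/4})$ and $M\le n=O(M^{1+\varepsilon/4})$. Compute $V(T)$ by the bottom-up algorithm.

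For each $x\in U'$, create a question about the switches in $S=S(x)$. Then $T_{no}=T(S)$. In any sequence, the $j$th of these switches is completed at cost at least $N+j(2N+1)$. Performing them first attains all these bounds, so
$$V(T_{yes})=w\sum_{j=1}^k\bigl(N+j(2N+1)\bigr).$$
Define the cost of the question by
$$P(T)\,C_Q=V(T)-V(T_{yes})-B(S).$$
By Lemma 6, inequality (5) holds exactly when some $R_i$ contains $S$.

We must check that $C_Q>0$. In $T$, every column has $Z_{G_j}(\lambda_N)=a_{Nj}\le\Delta$. Hence $\mathrm{ef}(G_j)\le\lambda_N+\Delta<P_\mu$. By Lemma 1, an optimal sequence for $T$ does not start with a switch. In that sequence, each of the $k$ completion costs above exceeds its bound by at least one. Splitting the cost of the sequence between the two answers gives
$$V(T)\ge V(T_{yes})+w+V(T_{no}).$$
Therefore $P(T)\,C_Q\ge w-\sum_i r_i>w-Nb>0$.

The construction takes $\tilde O(MD^2)=\tilde O(M^{1+\varepsilon/2})$ time, and $n^{2-\varepsilon}=O(M^{2-\varepsilon/2})$. A faster algorithm would thus contradict Theorem 1. □

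## 7 SHALLOW MODELS

In a flat model the next action is easy to maintain. Keep the actions of each cluster in a search tree ordered by efficiency, with sums of weights and costs. A surplus is then evaluated in $O(\lg n)$ time, and a binary search over the actions finds the segment on which it reaches zero. With a priority queue for the children of the root, an operation takes $O(\lg^2n)$ time.

One more level of clusters is enough to encode matrix-vector multiplication.

**Proposition 1.** *Suppose that the next action can be maintained under weight updates in models of depth two with polynomially bounded integer parameters, using polynomial preprocessing and $t(n)$ time per operation. Then a Boolean $N\times N$ matrix $A$ can be preprocessed in polynomial time so that each Boolean product $Ax$ takes $O(N\,t(n))$ time, where $n=O(N^2)$.*

*Proof.* Take $\Delta=2$ and $\lambda_i=2(N+i)$. Then (3) holds, and $\theta_i=2(N-i)(3N+2-i)\le6N^2$. The root contains an action $\omega$ and a cluster $K$ of cost $3N^2$. The cluster $K$ contains an action $\mu$ and $N$ columns with $a_{ij}=2A_{ij}$. All actions cost one.

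Given a vector $x$ with $m$ ones, turn on exactly the switches with $x_j=1$. For each $i$ in turn, set $P_\omega=\lambda_i$ and
$$P_\mu=(3N^2+1)\lambda_i-m\theta_i-1\ \ge\lambda_i .$$
Lemma 3 gives $Z_K(\lambda_i)=2\sum_jA_{ij}x_j-1$. By Lemma 1, the next action is $\omega$ exactly when entry $i$ of $Ax$ is zero. We have used at most $4N$ operations. □

A polynomial improvement of the term $\sqrt n$ in Theorem 2 would therefore give truly subquadratic time per vector for the on-line multiplication problem of (Henzinger et al., 2015).

The optimal cost is difficult to maintain already in flat models, and here no hypothesis is needed. A *real RAM* has real registers with $+,-,\times,/$ and comparisons. It cannot convert reals to integers, so its control flow and addresses depend on real inputs only through comparisons. Without clusters, this machine maintains $V$ in $O(\lg n)$ time. It suffices to keep a search tree ordered by efficiency, with the weight, cost and value of $V$ for each subtree.

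**Theorem 5.** *Every deterministic real RAM data structure that maintains $V$ for flat models under real weight and cost updates needs $\Omega(\sqrt n)$ worst-case time per operation, whatever its preprocessing time.*

*Proof.* Take $\Delta=1$ and $\lambda_i=N+i$. The root contains $N$ columns, given by a real matrix $A=(a_{ij})\in(0,1)^{N\times N}$. It also contains actions $\omega_1,\dots,\omega_N$, initially of cost one and weight zero. All switches are off, and $n=\Theta(N^2)$.

After preprocessing, take $x\in(1,2)^N$ and give $\omega_i$ the cost $x_i$ and the weight $\lambda_ix_i$. Query $V$. Then, for each $j$, turn switch $j$ on, query $V$, and turn the switch off. This is $5N+1$ operations. By (1), (2) and Lemma 3, turning on switch $j$ increases $V$ by
$$y_j(A,x)=\varphi_j(A)+\sum_i x_i\,(w-\theta_i-a_{ij}), \tag{6}$$
where $\varphi_j$ does not depend on $x$.

The whole computation, including preprocessing, has countably many possible paths. Each path is followed on a semialgebraic set of inputs $(A,x)$, and such a set has measure zero unless it has an interior point. Hence one path is followed on an entire open box $\mathcal U\times\mathcal X$.

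On this path, the operations read a fixed set of the real registers left by preprocessing, counting those that hold the initial model. Suppose that there are $\rho$ of them. Their contents define a continuous map $f:\mathcal U\to\mathbb R^\rho$, and the answers are determined by $f(A)$ and $x$.

If $f(A)=f(A')$, then $y_j(A,x)=y_j(A',x)$ for all $j$ and all $x\in\mathcal X$. Comparing coefficients in (6) gives $A=A'$. So $f$ is injective, and invariance of domain implies $\rho\ge N^2$. One of the $5N+1$ operations therefore reads $\Omega(N)$ registers. □

## 8 CONCLUSION

Under SETH, the bottom-up P-over-C algorithm cannot be improved by a polynomial factor in either of its on-line uses on general trees. For each proposed saving in the exponent and each polynomial bound on preprocessing, excluding a constant number of faults already causes the difficulty. For the next action, the optimal exponent at depth $n^\gamma$ is exactly $\gamma$ whenever $1/2\le\gamma\le1$.

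For depths between two and $\sqrt n$ we have not determined the exponent. There we have Theorem 3, the upper bound $\tilde O(\sqrt n)$, and the reduction in Proposition 1. We also have no algorithm matching Theorem 5.

All our lower bounds concern exact answers, and the decisive cost differences in the subset model are polynomially small. They leave open whether a sequence within a fixed percentage of the optimum can be revised much faster.
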